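# A Short Proof of the Convergence Rate for Orthogonal Series Regression with Measurement Error and Validation Data

Claude

*Autonomous unpublished manuscript*

#### Abstract

Yin (2017) obtained a rate of convergence in probability for a Tikhonov regularized series estimator of a regression function, when the covariate is mismeasured and validation data are available. We give a short proof of that theorem. The normal equation is written as two equations, and the cross terms cancel when the corresponding error equations are squared and added. No resolvent estimate is needed, nor any bound on the norm of the error in the estimated operator. Under a source condition, a smooth joint density and a bounded conditional second moment, the proof gives a mean square bound at every sample size. For $K$ basis functions and $n$ validation pairs, it also replaces the term $K^2/n$ of the original rate by $K/n$.

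## Keywords

Tikhonov Regularization, Augmented System, Errors in Variables, Orthogonal Series, Validation Data

## 1. Introduction

Suppose that a real response $Y$ depends on a covariate $X$ through

$$
Y=g(X)+\varepsilon ,\qquad E[\varepsilon\mid W]=0, \tag{1}
$$

where $g$ is unknown and $W$ is a surrogate recorded in place of $X$. No equation linking $W$ to $X$ is assumed. Their joint law is learned from a validation sample in which both are observed.

A general account of measurement error models is given by Carroll et al. [1]. For nonparametric $g$ with validation data, Du, Zou and Wang [2] combined local linear regression with Fourier methods. Yin [3] wrote (1) as an integral equation $Tg=m$, estimated $T$ and $m$ by orthogonal series, and applied Tikhonov regularization with parameter $\alpha$. The main result of [3], its Theorem 3.1, is the rate (7) below.

The proof in [3] follows the method used for instrumental regression (see [4], [5]). It expands the difference of the resolvents $(\alpha I+\hat T^*\hat T)^{-1}$ and $(\alpha I+T^*T)^{-1}$, splits $\hat T^*\hat T-T^*T$, and bounds the resulting products. This takes spectral norm estimates, two regularization bias estimates and a bound on $\|\hat T-T\|$. Babii and Florens [6] give a general finite-sample risk bound, which also takes a bound on $\|\hat T-T\|$ as an input. The shortest earlier route that we know combines the deterministic estimates in Hämarik et al. [7] (Lemma 1 and the start of the proof of Proposition 1) with the series estimates of [3]. It saves one bias estimate and keeps the other steps.

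Here the whole perturbation analysis is replaced by one sum of two squares. The device is to treat the residual, divided by $\sqrt\alpha$, as a second unknown. This augmented system is known in numerical least squares (see Saunders [8]). The cancellation we use is von Neumann's orthogonality between the graph of an operator and the rotated graph of its adjoint [9]. A second unknown function also appears in adversarial Tikhonov estimators, which Bennett et al. [10] study by empirical process methods. Our contribution is to use the augmented system to reduce the theorem of [3] to the usual bias bounds and one variance calculation for sample means.

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses the argument. The proofs are in the Appendix, and they use no result of [3].

## 2. Model and Series Estimation

### 2.1. Model

The primary data $\{(Y_i,W_i)\}_{i=1}^N$ are independent copies of $(Y,W)$. The validation data $\{(X_j,W_j)\}_{j=N+1}^{N+n}$ are independent copies of $(X,W)$, whose density on $[0,1]^2$ is denoted by $f$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L_2$ norm and inner product with respect to Lebesgue measure. On $L_2([0,1])$, consider the operator $T$ and its adjoint,

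$$
(Th)(w)=\int_0^1 h(x)f(x,w)\,\mathrm dx,\qquad (T^*h)(x)=\int_0^1 h(w)f(x,w)\,\mathrm dw .
$$

Put $m(w)=E(Y\mid W=w)f_W(w)$, where $f_W$ is the density of $W$. Conditioning on $W$ in (1) gives $Tg=m$. For $\alpha>0$, the Tikhonov solution is

$$
g^\alpha=\arg\min_h\left[\|Th-m\|^2+\alpha\|h\|^2\right]. \tag{2}
$$

Equivalently, it is the unique solution of the normal equation

$$
\alpha g^\alpha=T^*(m-Tg^\alpha). \tag{3}
$$

### 2.2. Orthogonal Series Estimation

Let $\phi_1,\phi_2,\dots$ be the orthonormal Legendre basis of $L_2([0,1])$, with $\phi_k$ of degree $k-1$. Define

$$
\hat m=\sum_{k=1}^K\hat m_k\phi_k,\qquad \hat m_k=\frac1N\sum_{i=1}^N Y_i\phi_k(W_i),
$$

$$
\hat f(x,w)=\sum_{k,l=1}^K\hat d_{kl}\,\phi_k(x)\phi_l(w),\qquad \hat d_{kl}=\frac1n\sum_{j=N+1}^{N+n}\phi_k(X_j)\phi_l(W_j).
$$

Replacing $f$ by $\hat f$ in $T$ gives $\hat T$. The estimator of [3] is $\hat g^\alpha=(\alpha I+\hat T^*\hat T)^{-1}\hat T^*\hat m$, so that

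$$
\alpha\hat g^\alpha=\hat T^*(\hat m-\hat T\hat g^\alpha). \tag{4}
$$

As in the theorem of [3], the parameters $K$ and $\alpha$ are nonrandom.

## 3. Theoretical Properties

The assumptions are those of [3], with the same numbering. Remark 3.1 explains how two definitions printed there must be read.

**Assumption 1.** The pair $(X,W)$ takes values in $[0,1]^2$, and $f\in L_2([0,1]^2)$.

The operator $T$ is then compact. Hence $(\ker T)^\perp$ has an orthonormal basis $\{\varphi_k\}$ with $T^*T\varphi_k=\lambda_k^2\varphi_k$ and $0<\lambda_k\le\|T\|$.

**Assumption 2.** The function $g$ lies in $(\ker T)^\perp$, and $\sum_k\lambda_k^{-2\beta}\langle g,\varphi_k\rangle^2<\infty$ for some $\beta>0$.

Put $b=\beta\wedge2=\min\{\beta,2\}$ and $R=\sum_k\lambda_k^{-2b}\langle g,\varphi_k\rangle^2$. Then $R<\infty$, because the $\lambda_k$ are bounded. The following bias bound is classical (see [4]), and we include its usual proof.

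**Proposition 3.1.** Under Assumptions 1 and 2, $\|g^\alpha-g\|^2\le R\alpha^b$ for every $\alpha>0$.

The remaining conditions concern the series estimates.

**Assumption 3.** For positive integers $r$ and $s$: 1) $f\in C^r([0,1]^2)$; 2) $m\in C^s([0,1])$.

**Assumption 4.** There is a constant $\sigma$ with $E(Y^2\mid W)\le\sigma^2$.

**Assumption 5.** As $n,N\to\infty$: 1) $n/N$ has a finite limit; 2) $\alpha\to0$, $K\to\infty$, $K/N\to0$ and $K^2/n\to0$.

We quote one fact from approximation theory, Jackson's theorem (see [11], Chapter 5). If $f\in C^r([0,1]^2)$, there is a constant $C_f$ such that, for every $K\ge1$, some polynomial of degree less than $K$ in each variable is uniformly within $C_fK^{-r}$ of $f$. The orthogonal projection $f^K$ of $f$ onto these polynomials therefore satisfies

$$
\tau:=\|f-f^K\|\le C_fK^{-r}. \tag{5}
$$

**Theorem 3.1.** Under Assumptions 1, 2, 3(1) and 4, there is a constant $C$ such that, for all $N,n,K\ge1$ and $\alpha>0$,

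$$
E\|\hat g^\alpha-g\|^2\le C\left[\frac1\alpha\left(\frac KN+\frac1{K^{2r}}+\frac Kn\right)+\alpha^{\beta\wedge2}\right]. \tag{6}
$$

In particular, under Assumptions 1–5 and with $\gamma=\min\{r,s\}$,

$$
\|\hat g^\alpha-g\|^2=O_P\left[\frac1\alpha\left(\frac KN+\frac1{K^{2\gamma}}+\frac{K^2}n\right)+\alpha^{\beta\wedge2}\right]. \tag{7}
$$

Statement (7) is the main theorem of [3]. Balancing the terms in (6) gives the following rates.

**Corollary 3.1.** Suppose Assumptions 1, 2, 3(1) and 4 hold, and $n=O(N)$. Take either

1) $K\asymp n^{1/(2\gamma+2)}$ and $\kappa=\gamma/(\gamma+1)$, where $0<\gamma\le r$; or

2) $K\asymp n^{1/(2r+1)}$ and $\kappa=2r/(2r+1)$.

If $\alpha\asymp n^{-\kappa/(b+1)}$, then $E\|\hat g^\alpha-g\|^2=O\left(n^{-\kappa b/(b+1)}\right)$.

The first choice recovers the rate in Corollary 3.1 of [3]. The second gives a faster one.

**Remark 3.1.** The formula printed for the basis in [3] has an incorrect normalizing factor, and its indexing omits the constant function. We use the complete orthonormal basis that the proof in [3] calls for.

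The source condition, which [3] takes from the theory in [4], is printed without the square on $\langle g,\varphi_k\rangle$ and without the requirement $g\perp\ker T$. Without the square, the sum would depend on the arbitrary signs of the $\varphi_k$. The orthogonality is automatic when $T$ is injective, and it cannot be omitted otherwise. Indeed, let $g_0$ be the projection of $g$ onto $(\ker T)^\perp$. Since $m=Tg_0$, the proofs below give (6) with $g_0$ in place of $g$. With the first choice in Corollary 3.1 the estimator thus converges to $g_0$, and (7) fails if $g\ne g_0$.

## 4. Discussion

In our proof the random operator $\hat T-T$ and its adjoint each act on a single nonrandom function. Only $K$ coefficients then have to be controlled at a time, whereas the Hilbert–Schmidt norm used in [3] involves all $K^2$ coefficients of $\hat f$. This accounts for the term $K/n$. A one-dimensional leading variance term is already present in the kernel bounds of [6], where it is accompanied by a two-dimensional term arising from $\|\hat T-T\|$. We make no claim that (6) is minimax optimal.

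The singular values of $T$ enter only in Proposition 3.1, and those of $\hat T$ never enter. The Legendre basis and the differentiability of $f$ matter only in (5). Thus the explicit bound (11) below holds for any orthonormal basis under Assumptions 1, 2 and 4, provided that $f$ is bounded and $\tau$ denotes its truncation error in that basis.

## Appendix

### Proofs of Proposition 3.1, Theorem 3.1 and Corollary 3.1

**Proof of Proposition 3.1.** By (3) and $m=Tg$, we have $(\alpha I+T^*T)(g-g^\alpha)=\alpha g$. Since $g=\sum_k\langle g,\varphi_k\rangle\varphi_k$,

$$
\|g-g^\alpha\|^2=\sum_k\left(\frac{\alpha}{\alpha+\lambda_k^2}\right)^2\langle g,\varphi_k\rangle^2\le\sum_k\left(\frac{\alpha}{\lambda_k^2}\right)^b\langle g,\varphi_k\rangle^2=R\alpha^b,
$$

where we used $t^2\le t^b$ for $0\le t\le1$. ∎

The next lemma contains all the sampling calculations. Write $D=\hat T-T$ and $B=\sup f$.

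**Lemma A.1.** Under Assumptions 1, 3(1) and 4, for $g\in L_2([0,1])$ and every nonrandom $h\in L_2([0,1])$,

$$
E\|\hat m-m\|^2\le\frac{B\sigma^2K}{N}+\tau^2\|g\|^2,\qquad
\max\left\{E\|Dh\|^2,\,E\|D^*h\|^2\right\}\le\left(\frac{BK}{n}+\tau^2\right)\|h\|^2 .
$$

**Proof of Lemma A.1.** Let $P$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_K$. The functions $\hat m$, $\hat Th$ and $\hat T^*h$ lie in this span, and their $k$th coefficients are sample means of

$$
Y\phi_k(W),\qquad (Ph)(X)\,\phi_k(W),\qquad \phi_k(X)\,(Ph)(W).
$$

Since $f\le B$, these variables have second moments at most $B\sigma^2$, $B\|h\|^2$ and $B\|h\|^2$. Summing the variances of the $K$ coefficients gives the first term of each bound.

The means of the three functions are $Pm$, $T_Kh$ and $T_K^*h$, where $T_K=PTP$ has kernel $f^K$. The Cauchy–Schwarz inequality gives $\|T-T_K\|\le\tau$, so the last two biases have norm at most $\tau\|h\|$. As $T_Kg$ is in the range of $P$, we also have $\|m-Pm\|\le\|Tg-T_Kg\|\le\tau\|g\|$. Adding variance and squared bias proves the lemma. ∎

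**Proof of Theorem 3.1.** Put $a=\sqrt\alpha$ and introduce the scaled residuals

$$
v=(m-Tg^\alpha)/a,\qquad \hat v=(\hat m-\hat T\hat g^\alpha)/a .
$$

Comparing the minimizer in (2) with $h=g$ gives

$$
\|v\|^2+\|g^\alpha\|^2\le\|g\|^2. \tag{8}
$$

Equations (3) and (4) read $ag^\alpha=T^*v$ and $a\hat g^\alpha=\hat T^*\hat v$. Subtract these, and subtract the definitions of $v$ and $\hat v$. With $p=\hat g^\alpha-g^\alpha$ and $q=\hat v-v$, the results are

$$
ap-\hat T^*q=D^*v,\qquad \hat Tp+aq=\hat m-m-Dg^\alpha. \tag{9}
$$

Take squared norms in (9) and add. The cross terms $-2a\langle p,\hat T^*q\rangle$ and $2a\langle\hat Tp,q\rangle$ cancel. Four squares remain on the left, one of which is $\alpha\|p\|^2$. Hence

$$
\alpha\|\hat g^\alpha-g^\alpha\|^2\le\|D^*v\|^2+\|\hat m-m-Dg^\alpha\|^2 . \tag{10}
$$

The right side is at most $2\left(\|\hat m-m\|^2+\|Dg^\alpha\|^2+\|D^*v\|^2\right)$. Since $g^\alpha$ and $v$ are nonrandom, Lemma A.1 bounds the expectation of each term. Using (8) and Proposition 3.1, we obtain

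$$
\begin{aligned}
E\|\hat g^\alpha-g\|^2&\le2E\|\hat g^\alpha-g^\alpha\|^2+2\|g^\alpha-g\|^2\\
&\le\frac4\alpha\left[\frac{B\sigma^2K}{N}+\left(\frac{BK}{n}+2\tau^2\right)\|g\|^2\right]+2R\alpha^b .
\end{aligned} \tag{11}
$$

Together with (5), this proves (6). Markov's inequality then gives (7), because $K\le K^2$ and $K^{-2r}\le K^{-2\gamma}$. ∎

**Proof of Corollary 3.1.** For either choice of $K$, each of $K/N$, $K^{-2r}$ and $K/n$ is $O(n^{-\kappa})$. The right side of (6) is therefore $O(\alpha^{-1}n^{-\kappa}+\alpha^b)=O\left(n^{-\kappa b/(b+1)}\right)$. ∎
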